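\documentclass{amsart}
\usepackage{amsmath, amssymb, enumerate}
\usepackage{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Fb}{\overline{F}}
\newcommand{\Xb}{\overline{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{On the Critical Mixing Rate for a Clustering Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much dependence the sample split point of Bharath (2013) can tolerate. Let $F$ be a standardized distribution with a unique split point and a regular, unbounded right tail $\Fb$. The sample split point is consistent for all stationary sequences with marginal $F$ and $\beta$-mixing coefficients $O(b_k)$ if and only if $\inf_{\ell}\{\ell\Fb(2t)+b_\ell\}=o(\Fb(t))$. The exact requirement is $b_k=o(1/k)$ for the class of log-concave marginals, and $b_k=o(k^{-1/3}(\log k)^{-1/2})$ for the normal law. For Weibull-type tails of index $\gamma$ and rates $k^{-r}$ there are two transitions. Consistency can fail below $r=1/(2^\gamma-1)$, and the split point can tend to infinity almost surely below, but not above, $r=1/(4^\gamma-1)$. When the log-density is asymptotically homogeneous of degree $\gamma$, the first exponent also governs the escape to infinity of fixed points of Lloyd's algorithm, in any dimension and with two or more clusters. For finite mixtures of nonsingular Gaussian laws it equals $1/3$.
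\end{abstract}

\maketitle

\section{Introduction}
This article has two aims. The first is to find the exact mixing rate under which the sample split point of \citet{B} is consistent. The second is to show that the same obstruction controls the fixed points of the $k$-means algorithm in any dimension.

\citet{H} split a univariate sample at the maximum of the between-cluster sum of squares. \citet{BPD} used instead a zero of the cross-over function, which is essentially the derivative of Hartigan's criterion. Their observations were i.i.d.\ and their search was confined to a compact range of quantiles; they pointed out that removing this restriction would need further assumptions. \citet{B} defined the sample split point $t_n$ as the largest zero, over the whole sample range, of a cross-over function built from truncated sums. Theorem 4 of that paper (in the arXiv numbering) asserts that $t_n$ is consistent whenever the marginal $F$ is smooth, with finite variance and a unique split point, and $\beta_k=o(k^{-r})$ for some $r>1$. Theorem 5 asserts asymptotic normality when the split point is a simple zero. The author remarks that the mixing condition is not the weakest possible.

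It turns out that the right condition depends on $F$, through the comparison of $\Fb(2t)$ with $\Fb(t)$, where $\Fb=1-F$. Under two regularity conditions on the tail, we prove that a rate $b_k$ guarantees consistency if and only if
\begin{equation}\label{C}
\inf_{\ell\geq1}\big\{\ell\,\Fb(2t)+b_\ell\big\}=o\big(\Fb(t)\big)\qquad\text{as }t\to\infty .
\end{equation}
For log-concave marginals, the condition of \citet{B} can be relaxed to $\beta_k=o(1/k)$ and no further. For the normal marginal of his numerical example, it can be relaxed to $\beta_k=o(k^{-1/3}(\log k)^{-1/2})$ and no further. For heavier tails his two theorems do not hold as stated. They fail for i.i.d.\ Student observations, and there is a sequence with all moments finite and $\beta_k=O(k^{-2})$ for which $t_n\to\infty$ almost surely.

When $-\log\Fb(t)\sim at^\gamma$ and $b_k=k^{-r}$, the critical exponent is $1/(2^\gamma-1)$. We show that there is a second one, $1/(4^\gamma-1)$. Between the two, $t_n$ may diverge along one subsequence but must be consistent along another. Below the second it may diverge outright. For normal data the two exponents are $1/3$ and $1/15$.

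Zeros of the sample cross-over function are fixed points of the algorithm of \citet{L}. Our last theorem concerns all such fixed points, with $K\geq 2$ clusters in $\R^d$, for densities whose logarithm is asymptotically homogeneous of degree $\gamma$. They converge almost surely to the set of population fixed points if $r>1/(2^\gamma-1)$, and they can escape to infinity if $r<1/(2^\gamma-1)$. The exponent depends on neither $K$ nor $d$. For log-concave densities $r>1$ always suffices.

Global minimizers of the $k$-means criterion behave differently. \citet{P} proved their consistency under a second moment, and \citet{BJZ} showed that an isolated outlier can destroy it for i.i.d.\ data with infinite variance. Our examples also isolate outliers, but here the dependence does the isolating, and the marginal may be normal. Empirical fixed points for ergodic data were studied by \citet{SG}, in a framework that admits degenerate limits. Spurious fixed points caused by the population geometry or by high dimension are treated by \citet{QZC} and \citet{Led}. We know of no earlier mixing threshold for the split point or for fixed points. The idea of making rare values occur in long runs comes from the counterexamples of \citet{DMR} to the central limit theorem, and the effect of mixing rates on the growth of maxima was examined by \citet{ZG}. Our run lengths are not monotone in the level: they hide some parts of the tail and leave higher parts visible.

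Section \ref{prelim} contains the definitions and section \ref{assumptions} the assumptions. In section \ref{remarks} we collect some elementary facts and explain where \eqref{C} comes from. Section \ref{prep} provides the deviation bounds and the family of sequences used in the counterexamples. The main results are stated and proved in section \ref{asymptotics}, and section \ref{examples} applies them to standard distributions.

\section{Preliminaries}\label{prelim}
Let $X_1,X_2,\ldots$ be a strictly stationary sequence with marginal law $\pi$, and let $X$ have law $\pi$. We write $\pi_n$ for the empirical measure of $X_1,\ldots,X_n$, and $\pi h=\int h\,d\pi$. The mixing coefficients are
\[
\alpha_k=\sup_{m}\sup_{A,B}|P(A\cap B)-P(A)P(B)|,\qquad
\beta_k=\sup_m E\sup_B|P(B\mid X_1,\ldots,X_m)-P(B)|,
\]
where $A\in\sigma(X_i:i\leq m)$ and $B\in\sigma(X_i:i\geq m+k)$. Both are nonincreasing in $k$, $\alpha_k\leq\beta_k$, and $\alpha_k\to0$ implies ergodicity. We prove positive results in terms of $\alpha_k$ and negative results in terms of $\beta_k$. A \emph{rate} is a nonincreasing sequence $b_k\geq0$ tending to zero, and $\beta_k=O(b_k)$ means that $\beta_k\leq Cb_k$ for all large $k$.

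For real observations, let $F$ be the distribution function, with endpoints $x_-<x_+$, and let $F_n$ be the empirical one. Let $\Xb_n$ be the sample mean and $M_n=X_{(n)}$ the sample maximum. Put $\mu_l(t)=E(X\mid X\leq t)$ and $\mu_u(t)=E(X\mid X>t)$, and let $\hat\mu_l,\hat\mu_u$ be the same quantities computed from $\pi_n$.

\begin{definition}[\citealp{B}]
The \emph{cross-over function} and the \emph{sample cross-over function} are
\[
T(t)=\mu_l(t)+\mu_u(t)-2t,\qquad T_n(t)=\hat\mu_l(t)+\hat\mu_u(t)-2t,
\]
defined on $(x_-,x_+)$ and on $[X_{(1)},X_{(n)})$ respectively. A zero of $T$ is a \emph{split point}. The \emph{sample split point} is $t_n=\sup\{t:T_n(t)\geq0\}$, with $t_n=X_1$ if all the observations coincide.
\end{definition}

\begin{definition}
Let the observations lie in $\R^d$. Distinct centres $c_1,\ldots,c_K$ form a \emph{fixed point of Lloyd's algorithm} if the sample can be partitioned into nonempty clusters $S_1,\ldots,S_K$ so that $c_j$ is the mean of $S_j$ and is a nearest centre for every member of $S_j$. The set of fixed points is $\cL_n$, and $\rho_n$ is the largest norm of a centre occurring in $\cL_n$. The population counterpart $\cL$ consists of the $K$-tuples of distinct centres whose Voronoi cells have positive $\pi$-mass and have these centres as their conditional means.
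\end{definition}

\section{Assumptions}\label{assumptions}
For real observations we use the following conditions.
\begin{description}
\item[$B1$] $F$ has a density $f$ and is strictly increasing on $(x_-,x_+)$; $EX=0$ and $EX^2=1$; and $T$ has exactly one zero $t_0$.
\item[$B2$] $\limsup_{t\uparrow x_+}\mu_u(t)/t<2$.
\item[$B3$] $x_+=\infty$, and $\Fb^{1/2}$ is Lipschitz, with constant $D>0$, on some half-line $[x_1,\infty)$.
\end{description}
Assumption $B1$ is part of the hypotheses of \citet{B}. The standardization is harmless, since $t_0$ and $t_n$ are equivariant under increasing affine maps. Assumption $B2$ is condition (4.1) of \citet{BPD}. It holds if $x_+<\infty$, if $\Fb$ is regularly varying with index below $-2$, and if $-\log\Fb(t)\sim at^\gamma$ with $a,\gamma>0$. The Lipschitz condition in $B3$ holds whenever $|F''|\leq C$ near $+\infty$. Indeed $0\leq\Fb(t+h)\leq\Fb(t)-hf(t)+Ch^2/2$, and the choice $h=f(t)/C$ gives $f^2\leq2C\Fb$.

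For observations in $\R^d$ we use instead:
\begin{description}
\item[$B4$] $\pi$ has a positive density $f$ with $-\log f(x)\sim V(x)$ as $|x|\to\infty$. Here $V$ is continuous, positive off the origin, and satisfies $V(sx)=s^\gamma V(x)$ for all $s>0$ and some $\gamma>0$.
\end{description}
A finite mixture of Gaussian laws with nonsingular covariances $\Sigma_j$ satisfies $B4$ with $\gamma=2$ and $V(x)=\frac12\min_j\langle x,\Sigma_j^{-1}x\rangle$.

\section{Some remarks on the zeros of $T$ and $T_n$}\label{remarks}
Under $B1$ we have $T>0$ on $(x_-,t_0)$ and $T<0$ on $(t_0,x_+)$, as noted by \citet{BPD}. The reason is that Hartigan's function $F\mu_l^2+\Fb\mu_u^2$ is positive, tends to zero at both endpoints, and has derivative $f(\mu_u-\mu_l)T$.

The function $T_n$ is right-continuous, has slope $-2$ between observations, and jumps upwards at them. It is positive at $X_{(1)}$ and negative near $X_{(n)}$. Hence $t_n$ is its largest zero. If $t$ is any zero, then $(\hat\mu_l(t),\hat\mu_u(t))$ is a fixed point of Lloyd's algorithm with $K=2$. Since $\hat\mu_l\leq\Xb_n$ and $\hat\mu_u\leq M_n$,
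\begin{equation}\label{max}
2t_n\leq\Xb_n+M_n .
\end{equation}

Here is the heuristic behind \eqref{C}. Far in the tail $\hat\mu_l(t)$ is close to zero. A spurious zero therefore appears if the sample has a value above $2t$ and none in $(t,2t]$. Values above $2t$ can be expected after $1/\Fb(2t)$ steps. If the values in $(t,2t]$ come in runs of length $\ell$, they are first seen after about $\ell/\Fb(t)$ steps, and the price is a mixing coefficient of order $\Fb(t)$ at lags below $\ell$. Condition \eqref{C} says that runs long enough to create the gap are too expensive.

\section{Preparatory results}\label{prep}
The positive results use the dependence mainly through
\[
\kappa_n=\inf_{\ell\geq1}\{\ell/n+\alpha_\ell\},
\]
which acts as the reciprocal of an effective sample size. If $\alpha_k=O(k^{-r})$, then $\kappa_n=O(n^{-r/(1+r)})$. The first Lemma comes from a standard martingale decomposition.

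\begin{lemma}\label{moment}
For $h\in L^2(\pi)$ we have $E|\pi_nh-\pi h|\leq6\,(\kappa_n\,\pi h^2)^{1/2}$.
\end{lemma}
\begin{proof}
We may assume that $\pi h=0$ and $\pi h^2=1$. Fix $\ell$, and put $Y_i=h(X_i)$ and $R_i=E(Y_i\mid X_j,\,j\leq i-\ell)$, with $R_i=0$ for $i\leq\ell$. The variables $Y_i-R_i$ have second moment at most one and are orthogonal within each residue class modulo $\ell$. Hence $E|\sum_{i\leq n}(Y_i-R_i)|\leq\sqrt{\ell n}$.

Next, $E|R_i|=\operatorname{Cov}(\operatorname{sgn}R_i,Y_i)$. We truncate $Y_i$ at a level $M$ and use the inequality $|\operatorname{Cov}(\xi,\eta)|\leq4\alpha_\ell\|\xi\|_\infty\|\eta\|_\infty$ of \citet{I}, valid for variables measurable with respect to a past and a future $\ell$ steps apart. This gives $E|R_i|\leq\inf_M(4M\alpha_\ell+2/M)=\sqrt{32\alpha_\ell}$. Finally $\sqrt{\ell/n}+\sqrt{32\alpha_\ell}\leq6\sqrt{\ell/n+\alpha_\ell}$.
\end{proof}

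The next Lemma rules out spurious zeros at all levels whose tail probability is large compared with $\kappa_n$.

\begin{lemma}\label{local}
Assume $B1$ and $B2$. Let $L_n<x_+$ satisfy $L_n\to x_+$ and $\kappa_n=o(\Fb(L_n))$. Then for every $\epsilon>0$,
\[
P\big(|t_n-t_0|>\epsilon,\ t_n\leq L_n\big)\to0 .
\]
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{ratio}
\Delta_n=\sup_{t\leq L_n}\big|\Fb_n(t)/\Fb(t)-1\big|\overset{P}\to0 .
\end{equation}
Fix $\eta>0$, and define $z_j$ by $\Fb(z_j)=(1+\eta)^j\Fb(L_n)$ for those $j\geq0$ for which the right side is less than one. By Lemma \ref{moment},
\[
\sum_jE\big|\Fb_n(z_j)/\Fb(z_j)-1\big|\leq6\big(\kappa_n/\Fb(L_n)\big)^{1/2}\sum_{j\geq0}(1+\eta)^{-j/2}\to0 .
\]
Between consecutive points $z_j$, and to the left of the last one, $\Fb$ changes by a factor of at most $1+\eta$. Since $\Fb_n$ is monotone and $\eta$ is arbitrary, \eqref{ratio} follows.

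Put $G(t)=E(X-t)_+=\int_t^\infty\Fb$ and $G_n(t)=\int_t^\infty\Fb_n$. By $B2$ there are $\delta\in(0,1/2)$ and $t_1\in(\max(t_0,0),x_+)$ such that
\[
G(t)\leq(1-2\delta)\,t\,\Fb(t)\qquad\text{for }t\geq t_1 .
\]
As $G'=-\Fb$, the function $t^{1/(1-2\delta)}G(t)$ is nonincreasing on $[t_1,\infty)$. Therefore $E(X-t)_+^2=2\int_t^\infty G\leq Ct^2\Fb(t)$ there, and Lemma \ref{moment} yields $G_n(L_n)-G(L_n)=o_p(L_n\Fb(L_n))$. For $t_1\leq t\leq L_n$ we have $L_n\Fb(L_n)\leq t\Fb(t)+G(t)\leq2t\Fb(t)$. So, uniformly on this interval,
\[
|G_n(t)-G(t)|\leq\Delta_nG(t)+|G_n(L_n)-G(L_n)|=o_p(1)\,t\Fb(t).
\]
With probability tending to one, it follows that $\hat\mu_u(t)-t=G_n(t)/\Fb_n(t)\leq(1-\delta)t$ throughout $[t_1,L_n]$, and hence that $T_n(t)\leq\Xb_n-\delta t_1<0$ there.

The sequence is ergodic because $\kappa_n\to0$. The monotone functions $\Fb_n$ and $G_n$ thus converge almost surely to their continuous limits, locally uniformly, and $T_n\to T$ uniformly on compact subsets of $(x_-,x_+)$. For small $\epsilon$ we conclude that, with probability tending to one, $T_n(t_0-\epsilon)>0$ and $T_n<0$ on $[t_0+\epsilon,L_n]$. This proves the Lemma.
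\end{proof}

\begin{lemma}\label{suff}
In the setting of Lemma \ref{local}, suppose also that $n\Fb\big(2L_n-c\,\Fb(L_n)^{1/2}\big)\to0$ for some $c>0$. Then $t_n\overset{P}\to t_0$.
\end{lemma}
\begin{proof}
Lemma \ref{moment} gives $\Xb_n=o_p(\Fb(L_n)^{1/2})$. By the union bound, $M_n\leq2L_n-c\,\Fb(L_n)^{1/2}$ with probability tending to one. Thus $P(t_n\leq L_n)\to1$ by \eqref{max}, and Lemma \ref{local} applies.
\end{proof}

We turn to the construction behind the counterexamples. Let $\pi$ have a density on $\R^d$. The \emph{height} $H(x)$ of a point will be $x$ in the results about $t_n$, and $|x|$ in the results about $\cL_n$. Put
\[
W(x)=\pi\{y:H(y)\leq H(x)\},\qquad\Lambda(dx)=\pi(dx)/W(x).
\]
Then $W(X)$ is uniform and $\Lambda\{W>u\}=-\log u$. Let $m$ be a measurable function with values in $\{1,2,\ldots\}$ which equals one on $\{W<1/2\}$. Consider a Poisson process on $\mathbb{Z}\times\R^d$ whose intensity is the product of counting measure and $\Lambda(dx)/m(x)$. We call a point $(s,x)$ a \emph{storm} with \emph{mark} $x$. It is active at the times $s,\ldots,s+m(x)-1$, and it \emph{meets} $[1,n]$ if one of these times lies in $[1,n]$.

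\begin{definition}
The \emph{storm sequence} with durations $m$ takes as $X_i$ the highest mark among the storms active at time $i$.
\end{definition}

This is a moving-maximum process, and it is i.i.d.\ when $m\equiv1$. Part (ii) below is a simple instance of the coupling bounds of \citet{DE}; we include the argument.

\begin{lemma}\label{storm}
\begin{enumerate}[(i)]
\item The storm sequence is stationary with marginal $\pi$. If $H(x)=x$ and the storms with marks above $s$ are discarded, the marginal becomes the law of $X$ given $X\leq s$.
\item $\beta_k\leq4\pi\{m>k\}$.
\item The number of storms with mark in $A$ that meet $[1,n]$ is Poisson with mean $\int_A(n+m-1)m^{-1}\,d\Lambda$. These numbers are independent for disjoint sets $A$.
\end{enumerate}
\end{lemma}
\begin{proof}
The marks active at a given time form a Poisson process with intensity $\Lambda$. The highest has law $\Lambda(dx)\exp(-\Lambda\{H>H(x)\})=\Lambda(dx)W(x)=\pi(dx)$. Discarding the marks above $s$ replaces $W(x)$ by $F(x)/F(s)$ for $x\leq s$. This proves (i), and (iii) is immediate.

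The only storms that can affect both $(X_i)_{i\leq0}$ and $(X_i)_{i\geq k}$ are those active at both $0$ and $k$. Their expected number is $\int(m-k)_+m^{-1}d\Lambda\leq2\pi\{m>k\}$. Recompute $(X_i)_{i\geq k}$ with this family replaced by an independent copy. The result has the same law and is independent of $(X_i)_{i\leq0}$. It differs from the original only if one of the two families is nonempty. The coupling inequality gives (ii).
\end{proof}

\begin{lemma}\label{poly}
Suppose that $W<1$ everywhere. Let $r>0$ and let $B$ be a Borel set. Take $m=1$ on $B\cup\{W<1/2\}$ and $m=\lceil(1-W)^{-1/r}\rceil$ elsewhere. Then $\beta_k\leq4k^{-r}$, and the following hold.
\begin{enumerate}[(i)]
\item If $A\subset B$, the probability that no storm with mark in $A$ meets $[1,n]$ is at most $e^{-n\pi(A)}$.
\item If $p\leq1/2$, the probability that some storm with mark in $\{1-W\leq p\}\setminus B$ meets $[1,n]$ is at most $2p+2np^{1+1/r}$.
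\end{enumerate}
\end{lemma}
\begin{proof}
We have $\{m>k\}\subset\{1-W<k^{-r}\}$ and $\Lambda\geq\pi$. The set in (ii) has $\Lambda$-measure at most $2p$, and $m\geq p^{-1/r}$ on it. All three claims now follow from Lemma \ref{storm}.
\end{proof}

The last Lemma replaces, in $\R^d$, the comparison of $\Fb(t)$ with $\Fb(2t)$. We write $B(y,\delta)$ for the closed ball of radius $\delta$ about $y$.

\begin{lemma}\label{geom}
Suppose either that $B4$ holds and $2^{-\gamma}<\theta<1$, or that $f$ is log-concave, positive near the origin, and $1/2<\theta<1$. Then there are a convex function $g:\R^d\to(0,\infty]$ with $\pi g<\infty$, and constants $\lambda>1/2$ and $\delta>0$, with the following property. For every $c$ of sufficiently large norm there is a point $y$ such that
\[
|y|\leq|c|/\delta,\qquad\langle y,c\rangle\geq\lambda|c|^2,\qquad f\geq\delta\,g(c)^{-\theta}\ \text{ on }B(y,\delta).
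\]
\end{lemma}
\begin{proof}
In the log-concave case take $\lambda\in(1/2,\theta)$, $g=f^{-\lambda/\theta}$ and $y=\lambda c$. The function $g$ is convex, and $\pi g<\infty$ because a log-concave density decays exponentially. For $z$ near the origin, $f(\lambda c+(1-\lambda)z)\geq f(c)^\lambda f(z)^{1-\lambda}\geq\delta g(c)^{-\theta}$ if $\delta$ is small.

Under $B4$ choose $\lambda>1/2$ and $\epsilon>0$ with $(1+\epsilon)\lambda^\gamma\leq(1-\epsilon)\theta$. Let $N$ be the gauge of the convex hull of the compact set $S=\{V\leq1\}$, so that $N$ is convex and $N^\gamma\leq V$. Put $g=\exp\{(1-\epsilon)\max(N,s_0)^\gamma\}$, where $s_0$ is so large that $s\mapsto\exp\{(1-\epsilon)s^\gamma\}$ is convex on $[s_0,\infty)$. Then $g$ is convex and $\pi g<\infty$.

Since $c$ lies in the convex hull of $N(c)S$, some $x\in N(c)S$ has $\langle x,c\rangle\geq|c|^2$. This point satisfies $|c|\leq|x|\leq C|c|$. Take $y=\lambda x$. When $|c|$ is large, we have on $B(y,1)$
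\[
-\log f\leq(1+\epsilon)V(y)\leq(1+\epsilon)\lambda^\gamma N(c)^\gamma\leq\theta\log g(c). \qedhere
\]
\end{proof}

\section{Asymptotics}\label{asymptotics}
\subsection{Consistency of $t_n$}

\begin{theorem}\label{main}
Assume $B1$--$B3$ and let $b$ be a rate.
\begin{enumerate}[(i)]
\item If \eqref{C} holds, then $t_n\overset{P}\to t_0$ for every stationary sequence with marginal $F$ and $\alpha_k=O(b_k)$.
\item If \eqref{C} fails, there is a stationary sequence with marginal $F$ and $\beta_k=O(b_k)$ for which $t_n$ is not bounded in probability.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Sufficiency.} Put $\psi(q)=\inf_\ell\{\ell q+b_\ell\}$. Then $\psi(Aq)\leq A\psi(q)$ for $A\geq1$. If $\alpha_k\leq Cb_k$ for $k\geq k_0$, the lags $k_0\ell$ show that $\kappa_n\leq\max(k_0,C)\psi(1/n)$. Define $v_n$, $\epsilon_n$ and, for large $n$, $w_n\geq v_n$ by
\[
\Fb(2v_n)=\frac1n,\qquad\epsilon_n=\sup_{t\geq v_n}\frac{\psi(\Fb(2t))}{\Fb(t)},\qquad\Fb(2w_n)=\frac{\sqrt{\epsilon_n}}n .
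\]
By \eqref{C}, $\epsilon_n\to0$, and
\[
\psi(1/n)\leq\epsilon_n^{-1/2}\psi(\Fb(2w_n))\leq\epsilon_n^{1/2}\Fb(w_n).
\]
Let $L_n=w_n+\Fb(w_n)^{1/2}/(2D)$. By $B3$, $\Fb(L_n)\geq\Fb(w_n)/4$, so $\kappa_n=o(\Fb(L_n))$. Moreover $2L_n-D^{-1}\Fb(L_n)^{1/2}\geq2w_n$ and $n\Fb(2w_n)\to0$. Lemma \ref{suff} gives (i).

\medskip
\emph{Construction of the counterexample.} If \eqref{C} fails, there are $\delta>0$ and $\tau_j\to\infty$ such that $p_j=\Fb(\tau_j)$ and $q_j=\Fb(2\tau_j)$ satisfy
\[
\ell q_j+b_\ell\geq2\delta p_j\qquad\text{for all }\ell,j\geq1 .
\]
Passing to a subsequence, we may assume that $p_j/q_j$ is bounded or tends to infinity. Put $m_j=1$ in the first case and $m_j=1+\lfloor\delta p_j/q_j\rfloor$ in the second. In both cases
\begin{equation}\label{mj}
\sup_j\frac{p_j}{q_jm_j}<\infty,\qquad b_k\geq\delta p_j\quad\text{for }1\leq k<m_j .
\end{equation}
Let $s_j=\tau_j-3\sqrt{p_j}$ and $n_j=\lceil1/q_j\rceil$. After passing to a further subsequence, we have $s_1>\max(x_1,0)$, $F(s_1)\geq1/2$ and
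\[
\Fb(s_{j+1})\leq q_j/2,\qquad m_i\leq p_j/q_j\quad\text{for }i<j .
\]
By $B3$, $\Fb(s_j)\leq C_1p_j$ with $C_1=(1+3D)^2$.

Consider the storm sequence with $m=m_j$ on $(s_j,2\tau_j]$, for each $j$, and $m=1$ elsewhere. If no $m_j$ exceeds $k$, then $\beta_k=0$. Otherwise let $j$ be the first index with $m_j>k$. Lemma \ref{storm} and \eqref{mj} give
\[
\beta_k\leq4\Fb(s_j)\leq4C_1b_k/\delta .
\]

\medskip
\emph{A gap in the sample.} Let $E_j$ be the event that exactly one storm with mark above $s_j$ meets $[1,n_j]$, and that its mark lies in $J_j=(2\tau_j,s_{j+1}]$. The expected number $\nu_j$ of storms with mark above $s_j$ that meet $[1,n_j]$ satisfies
\[
\nu_j\leq2\Fb(s_j)(1+n_j/m_j)+2n_jq_j .
\]
This is bounded in $j$, by \eqref{mj} and $n_jq_j\leq2$. Since $m=1$ on $J_j$ and $\Lambda(J_j)\geq q_j/2$,
\[
P(E_j)=n_j\Lambda(J_j)e^{-\nu_j}\geq\tfrac12e^{-\nu_j},
\]
which is bounded away from zero.

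\medskip
\emph{The lower cluster.} Let $Y_i$ be the highest mark not exceeding $s_j$ that is active at time $i$, and let $\overline Y$ be the mean of $Y_1,\ldots,Y_{n_j}$. These variables are independent of $E_j$. The storms that define them last at most $p_j/q_j$ steps, so $Y_i$ and $Y_{i'}$ are independent when $|i-i'|\geq p_j/q_j$. Also $EY_i^2\leq2$. Hence $\operatorname{Var}\overline Y\leq4p_j/(q_jn_j)\leq4p_j$. By the Cauchy--Schwarz inequality,
\[
|E\overline Y|\leq2EX\I_{X>s_j}=o(\sqrt{p_j}).
\]
Chebyshev's inequality shows that $\overline Y\geq-(4+o(1))\sqrt{p_j}$ with probability at least $3/4$.

Suppose that this event and $E_j$ both occur, and take $n=n_j$. One observation exceeds $2\tau_j$, and each of the others equals the corresponding $Y_i\leq s_j$. Since $s_j/n_j\leq\tau_jp_j=o(\sqrt{p_j})$, for large $j$ we have
\[
\hat\mu_l(s_j)\geq\frac{n_j\overline Y-s_j}{n_j-1}\geq-5\sqrt{p_j}.
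\]
Therefore $T_n(s_j)>-5\sqrt{p_j}+2\tau_j-2s_j=\sqrt{p_j}>0$. It follows that $\liminf_jP(t_{n_j}\geq s_j)>0$, while $s_j\to\infty$.
\end{proof}

\begin{remark}\label{iid}
If $\Fb(2t)/\Fb(t)$ does not tend to zero, we may take $p_j/q_j$ bounded in this proof. The counterexample is then the i.i.d.\ sequence.
\end{remark}

For the mixing class of \citet{B}, the criterion takes a simple form.

\begin{corollary}\label{power}
Assume $B1$--$B3$ and let $r>0$. Then $t_n\overset{P}\to t_0$ for every stationary sequence with marginal $F$ and $\beta_k=o(k^{-r})$ if and only if
\[
\Fb(2t)=O\big(\Fb(t)^{1+1/r}\big)\qquad\text{as }t\to\infty .
\]
\end{corollary}
\begin{proof}
If the bound holds, take $b_k=\beta_k$ and $\ell=\lceil\epsilon\Fb(t)^{-1/r}\rceil$. The left side of \eqref{C} is then at most $(C\epsilon+o(1))\Fb(t)$, and $\epsilon$ is arbitrary.

If it fails, choose $\tau_j\to\infty$ with $p_j^{1+1/r}/q_j\to0$, in the notation above. Put $b_k=\max\{p_j:p_j/q_j\geq k\}$, or zero if there is no such $j$. A maximizing index tends to infinity with $k$, and $k^rb_k\leq(p_j^{1+1/r}/q_j)^r$ for that index. So $b_k=o(k^{-r})$. On the other hand $\ell q_j+b_\ell\geq p_j$ for all $\ell$ and $j$, and \eqref{C} fails.
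\end{proof}

\begin{corollary}\label{lc}
Let $b$ be a rate.
\begin{enumerate}[(i)]
\item The sample split point is consistent for every stationary sequence with a log-concave marginal density and $\beta_k=O(b_k)$ if and only if $b_k=o(1/k)$.
\item It is consistent for every stationary sequence with a normal marginal and $\beta_k=O(b_k)$ if and only if $b_k=o\big(k^{-1/3}(\log k)^{-1/2}\big)$.
\end{enumerate}
\end{corollary}
\begin{proof}
For a log-concave density the split point is unique \citep{K}, $\Fb$ is log-concave, and $\mu_u(t)-t$ is nonincreasing \citep{BB}. So $B1$ and $B2$ hold after standardization. Suppose that $\alpha_k=o(1/k)$. Then $\kappa_n=o(n^{-1/2})$, and we may choose $L_n$ with $\kappa_n=o(\Fb(L_n))$ and $\Fb(L_n)=o(n^{-1/2})$. With $h_n=\Fb(L_n)^{1/2}$, log-concavity gives
\[
\Fb(2L_n-h_n)\,\Fb(h_n)\leq\Fb(L_n)^2=o(1/n).
\]
As $\Fb(h_n)\to\Fb(0)>0$, Lemma \ref{suff} proves sufficiency in (i).

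For the remaining claims, suppose that $R(t)=\Fb(t)/\Fb(2t)\to\infty$ and $\Fb(t)\asymp\phi(R(t))$ for a regularly varying function $\phi$. Then \eqref{C} is equivalent to $b_k=o(\phi(k))$. In one direction take $\ell=\lceil\epsilon R(t)\rceil$. In the other choose $t$ with $R(t)=k$, and note that $\ell\Fb(2t)+b_\ell\geq\min(\Fb(t),b_k)$ for every $\ell$.

The logistic and normal laws satisfy $B1$--$B3$. For the logistic law $\Fb(2t)\asymp\Fb(t)^2$, so $\phi(x)=1/x$. For the normal law $\Fb(t)\asymp t^{-1}e^{-t^2/2}$ and $R(t)\asymp e^{3t^2/2}$, so $\phi(x)=x^{-1/3}(\log x)^{-1/2}$. Theorem \ref{main} completes the proof.
\end{proof}

\subsection{Divergence of $t_n$}
The failure in Theorem \ref{main} occurs at selected sample sizes. Whether it can occur at all large sample sizes is decided by a different exponent.

\begin{theorem}\label{second}
Assume $B1$ and $-\log\Fb(t)\sim at^\gamma$ as $t\to\infty$, where $a,\gamma>0$. Let $r>0$.
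\begin{enumerate}[(i)]
\item If $r<1/(2^\gamma-1)$, there is a stationary sequence with marginal $F$ and $\beta_k=O(k^{-r})$ for which $t_n\to\infty$ almost surely along a nonrandom subsequence.
\item If $r<1/(4^\gamma-1)$, there is such a sequence for which $t_n\to\infty$ almost surely.
\item If $r>1/(4^\gamma-1)$, then for every stationary sequence with marginal $F$ and $\alpha_k=O(k^{-r})$ there is a nonrandom subsequence along which $t_n\to t_0$ almost surely.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Parts (i) and (ii).} Let $h=1$ in case (i) and $h=2$ in case (ii), so that $2^{h\gamma}<1+1/r$. Choose $\eta>0$ so small that $\lambda=2(1+2\eta)$ satisfies $(1+\eta)\lambda^{h\gamma}<1+1/r$. Put
\[
u_j=\lambda^j,\qquad s_j=(1+\eta)u_j,\qquad B_j=[u_j,s_j],\qquad n_j=\lceil\exp\{(1+\eta)au_j^\gamma\}\rceil .
\]
Take the storm sequence of Lemma \ref{poly} with $B=\bigcup_jB_j$.

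Since $\pi(B_j)=\exp\{-(1+o(1))au_j^\gamma\}$, the numbers $\exp\{-n_j\pi(B_j)\}$ are summable. By the choice of $\eta$, so are the numbers $\Fb(s_j)+n_{j+h}\Fb(s_j)^{1+1/r}$. Lemma \ref{poly} and the Borel--Cantelli lemma show that, almost surely, for all large $j$ we have $M_{n_j}\geq u_j$, and none of the first $n_{j+h}$ observations lies in $(s_j,u_{j+1})$.

For $n_{j+1}\leq n\leq n_{j+h}$ it follows that $\hat\mu_u(s_j)\geq u_{j+1}=2s_j+2\eta u_j$. Also $\hat\mu_l(s_j)\geq\hat\mu_l(t_0)$, which converges almost surely by ergodicity. Thus $T_n(s_j)>0$ and $t_n\geq s_j$ for large $j$. When $h=2$ these ranges of $n$ cover all large integers.

\medskip
\emph{Part (iii).} The idea is that permanent failure forces the sample maximum to double more often than the tail allows. Choose $\theta$ and $\zeta$ with
\[
4^{-\gamma}<\theta<\frac r{1+r},\qquad2^{-\gamma}<\zeta<\min(1,2^\gamma\theta).
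\]
Put $U_n=(a^{-1}\log n)^{1/\gamma}$ and $L_n=\theta^{1/\gamma}U_n$. Then $\Fb(L_n)=n^{-\theta+o(1)}$, and Lemma \ref{local} applies. It suffices to prove that $\liminf_nP(t_n>L_n)=0$. Indeed, $t_n$ then converges to $t_0$ in probability along a subsequence, and almost surely along a further one.

Suppose instead that $P(t_n>L_n)\geq4\epsilon>0$ for all large $n$. Let $y_n=\inf\{y:P(M_n>y)\leq\epsilon\}$. This sequence is nondecreasing and
\[
P(M_n>y_n)\leq\epsilon\leq P(M_n\geq y_n).
\]
For large $n$ we have $L_n\leq y_n\leq2U_n$, because $t_n\leq M_n$ and $n\Fb(2U_n)\to0$. We claim that
\begin{equation}\label{double}
y_n\geq2y_k-1\qquad\text{for }k=\lfloor n^\zeta\rfloor\text{ and all large }n .
\end{equation}

Cut the sample into $N=\lfloor n/k\rfloor$ consecutive blocks of length $k$, ignoring the remainder. Each block contains a value of at least $y_k$ with probability at least $\epsilon$. The proportion of such blocks has variance at most $3/N+\alpha_k$, which tends to zero. With probability tending to one, therefore,
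\[
\Fb_n(t)\geq\epsilon/(4k)\qquad\text{for all }t<y_k .
\]
Choose $\eta>0$ with $(1+\eta)\zeta^{1/\gamma}<2\theta^{1/\gamma}$, and put $v=(1+\eta)U_k$. Then $2L_n-v\to\infty$ and $kE(X-v)_+\to0$. By Markov's inequality, with probability tending to one,
\[
\hat\mu_u(t)\leq v+\frac{4k}{\epsilon n}\sum_{i=1}^n(X_i-v)_+\leq v+1\qquad\text{for all }t<y_k ,
\]
and also $\Xb_n\leq1$. On this event $T_n(t)\leq v+2-2L_n<0$ for $L_n\leq t<y_k$. So $t_n>L_n$ implies $t_n\geq y_k$, and then $M_n\geq2y_k-1$ by \eqref{max}. Hence $P(M_n\geq2y_k-1)\geq3\epsilon$ for large $n$, which proves \eqref{double}.

Start from a large $n_0$ and put $n_{i+1}=\lceil n_i^{1/\zeta}\rceil$. By \eqref{double}, $y_{n_i}-1\geq2^i(y_{n_0}-1)$, and $y_{n_0}>1$. But $\log n_i=O(\zeta^{-i})$, so $y_{n_i}\leq2U_{n_i}=O(\zeta^{-i/\gamma})=o(2^i)$. This is a contradiction.
\end{proof}

\subsection{Fixed points of Lloyd's algorithm}
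The exponent $1/(2^\gamma-1)$ is not tied to the line or to two clusters.

\begin{theorem}\label{lloyd}
Let $d\geq1$, $K\geq2$ and $r>0$.
\begin{enumerate}[(i)]
\item Suppose that $\alpha_k=O(k^{-r})$, and either that $B4$ holds and $r>1/(2^\gamma-1)$, or that $\pi$ has a log-concave density and $r>1$. Then, almost surely,
\[
\limsup_n\rho_n<\infty\qquad\text{and}\qquad\max_{\mathbf c\in\cL_n}\operatorname{dist}(\mathbf c,\cL)\to0 .
\]
\item Suppose that $B4$ holds and $r<1/(2^\gamma-1)$. Then there is a stationary sequence with marginal $\pi$ and $\beta_k=O(k^{-r})$ for which $\rho_n\to\infty$ almost surely along a nonrandom subsequence.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Boundedness.} In the log-concave case, translate so that $f$ is positive near the origin. The hypothesis on $r$ allows us to choose $\theta<\theta'<r/(1+r)$ with $\theta$ as in Lemma \ref{geom}. Let $g,\lambda,\delta$ be given by that Lemma. Partition $\R^d$ into congruent cubes of diameter less than $\delta$.

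All moments of $\pi$ are finite, so only $N^{o(1)}$ cubes $Q$ have $\pi(Q)\geq(2N)^{-\theta'}$. For each of them, Lemma \ref{moment} gives
\[
P\big(\pi_N(Q)<\pi(Q)/2\big)\leq12\big(\kappa_N(2N)^{\theta'}\big)^{1/2},
\]
which decays like a power of $N$. Apply the Borel--Cantelli lemma along $N=2^i$, and use $\pi_n\geq\pi_N/2$ for $N\leq n<2N$. Almost surely, for all large $n$,
\begin{equation}\label{cubes}
\pi_n(Q)\geq\pi(Q)/4\qquad\text{for every cube with }\pi(Q)\geq n^{-\theta'} .
\end{equation}
By the ergodic theorem, almost surely $\pi_ng$ and $\pi_n|x|^2$ are bounded and $\pi_n$ converges weakly to $\pi$. Fix an outcome with all these properties. Constants may now depend on it.

Suppose that the fixed points are unbounded along a subsequence. Passing to a further one, we may assume that each of the $K$ centres either converges or tends to infinity in norm. Call the latter centres far. Let $c$ be a far centre with the largest cluster, and let $w\geq1/n$ be the proportion of the sample in that cluster. By Jensen's inequality,
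\[
w|c|\leq\pi_n|x|\leq C,\qquad wg(c)\leq\pi_ng\leq C .
\]
In particular $w\to0$. Let $y$ be the point associated with $c$ in Lemma \ref{geom}, and let $Q$ be the cube containing it. Then $\pi(Q)\geq c_0w^\theta\geq n^{-\theta'}$ for some $c_0>0$ and large $n$. So $\pi_n(Q)\geq c_0w^\theta/4$ by \eqref{cubes}.

If $z\in Q$ and $c'$ is a convergent centre, then
\[
|z-c|^2-|z-c'|^2\leq|c|^2-2\langle z,c\rangle+2|z||c'|\leq(1-2\lambda)|c|^2+O(|c|)<0 .
\]
Every observation in $Q$ thus belongs to the cluster of a far centre, and $\pi_n(Q)\leq Kw$. Since $\theta<1$ and $w\to0$, the two bounds on $\pi_n(Q)$ are incompatible.

\medskip
\emph{Limit points.} Let $\mathbf c^{(n)}\in\cL_n$ converge to $\mathbf c$ along a subsequence. We must show that $\mathbf c\in\cL$. The support of $\pi$ is convex, so it contains every $c_j$.

Suppose that two or more centres tend to the same point $z$. A small ball about $z$ has positive mass, and eventually all the observations in it are assigned to centres tending to $z$. Along a further subsequence one of these centres, say $c_j^{(n)}$, has at least $\epsilon n$ observations in its cluster, for some $\epsilon>0$. Let $c_i^{(n)}$ be another centre tending to $z$. The cluster of $c_j^{(n)}$ lies on one side of the hyperplane bisecting these two centres, at average distance $|c_i^{(n)}-c_j^{(n)}|/2\to0$ from it. By Markov's inequality and weak convergence, any subsequential limit of these hyperplanes has positive $\pi$-mass. This is impossible.

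So the $c_j$ are distinct, and their Voronoi cells have positive mass and null boundaries. Weak convergence and the bound on $\pi_n|x|^2$ show that the cluster means converge to the conditional means of these cells. This completes the proof of (i).

\medskip
\emph{Escape.} Let $e$ minimize $V$ on the unit sphere, and put $v=V(e)$. As $R\to\infty$, both $\pi\{|x|>R\}$ and $\pi(B(Re,1))$ are of the form $\exp\{-(1+o(1))vR^\gamma\}$. Since $2^\gamma<1+1/r$, we can choose $\eta\in(0,1/4)$ with
\[
1+\eta<\min\big\{4^\gamma,\ (1+1/r)(1/2-\eta)^\gamma\big\}.
\]
Put
\[
R_j=4^j,\quad\sigma_j=(1/2-\eta)R_j,\quad B_j=B(R_je,1),\quad n_j=\lceil\exp\{(1+\eta)vR_j^\gamma\}\rceil ,
\]
and take the storm sequence of Lemma \ref{poly} with $H(x)=|x|$ and $B=\bigcup_jB_j$. The following events have summable probabilities:
\begin{enumerate}[(a)]
\item no storm with mark in $B_j$ meets $[1,n_j]$;
\item some storm with mark in $\{|x|>\sigma_j\}\setminus B$ meets $[1,n_j]$;
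\item one of the first $n_j$ observations has norm at least $R_{j+1}-1$.
\end{enumerate}
For (a) and (b) this is Lemma \ref{poly}, and for (c) it is the union bound. For large $j$ the balls $B_1,\ldots,B_{j-1}$ lie in $B(0,\sigma_j)$. Hence, almost surely, for all large $j$ the first $n_j$ observations consist of an inner group in $B(0,\sigma_j)$ and a nonempty outer group in $B_j$.

By ergodicity, the inner group contains a proportion of the sample tending to one, and it eventually has more than $K$ distinct values. Take a least-squares optimal clustering of it into $K-1$ clusters; this is a fixed point for the inner group. Its centres lie in $B(0,\sigma_j)$. Its largest cluster has at least $n_j/K$ members, so the centre of that cluster has norm at most $K\pi_{n_j}|x|=O(1)$. Add the outer group as a $K$th cluster, with centre in $B_j$.

An inner observation is within $\sigma_j+O(1)$ of its own centre, and at least $\sigma_j+2\eta R_j-1$ from the new one. An outer observation is within $2$ of the new centre, and at least $\sigma_j+2\eta R_j-1$ from the others. We have thus constructed an element of $\cL_{n_j}$, and $\rho_{n_j}\geq R_j-1$.
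\end{proof}

\begin{remark}
The boundedness argument, with $\pi$ in place of $\pi_n$, shows that $\cL$ is bounded under $B4$. The fixed points in part (ii) therefore move arbitrarily far from $\cL$. A product of logistic densities is log-concave and satisfies $B4$ with $\gamma=1$. So the exponent $1$ in the log-concave case cannot be lowered, for any $d$ or $K$.
\end{remark}

\section{Examples}\label{examples}
We first check the assumptions for some laws that need not be log-concave. For Student's law with four degrees of freedom, direct integration gives
\[
T(t)=-\frac{2t(4+t^2)}{16+3t^2}.
\]
The split point is unique, $T'(0)=-1/2$, and $B1$--$B3$ hold after rescaling. However, $\Fb(2t)/\Fb(t)\to1/16$. By Remark \ref{iid}, $t_n$ is not bounded in probability for i.i.d.\ observations. This contradicts Theorems 4 and 5 of \citet{B}. The step that fails is Corollary 2 there, the uniform convergence of $T_n$ over the whole support.

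Next let $Z>0$ have finite variance, and suppose that $\log Z$ has a strictly log-concave density on $\R$. The law of $Z/t$, conditioned on either side of one, decreases strictly with $t$ in the likelihood ratio order. The cross-over function of $Z$ divided by $t$ is therefore strictly decreasing, and the split point is unique. This covers the lognormal laws and the Weibull laws of every shape $\gamma>0$. After standardization they satisfy $B1$--$B3$, as well as the smoothness assumptions of \citet{B}.

For the Weibull law with $\gamma=1/4$ we have $1/(4^\gamma-1)=1+\sqrt2>2$. Theorem \ref{second} then gives a sequence with all moments finite, $\beta_k=O(k^{-2})$ and $t_n\to\infty$ almost surely. For a lognormal law $\log\Fb(2t)\sim\log\Fb(t)$, so by Corollary \ref{power} no polynomial rate is enough. A geometric rate is enough, since $\Fb(t)/\Fb(2t)$ grows like a power of $t$ and we may take $\ell$ of order $\log^2t$ in \eqref{C}. Table \ref{tab} collects the conclusions.

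\begin{table}[ht]
\caption{Rates $b_k$ for which $t_n$ is consistent for all stationary sequences with the given marginal and $\beta_k=O(b_k)$.}\label{tab}
\begin{center}
\begin{tabular}{|l||l|}
\hline
Marginal & Rates\\ \hline
Normal & exactly those with $b_k=o(k^{-1/3}(\log k)^{-1/2})$\\ \hline
Logistic & exactly those with $b_k=o(1/k)$\\ \hline
Weibull, shape $\gamma$ & $k^{-r}$ for $r>1/(2^\gamma-1)$, but not for $r<1/(2^\gamma-1)$\\ \hline
Lognormal & every geometric rate, but no polynomial rate\\ \hline
Student, $4$ degrees of freedom & none, not even under independence\\ \hline
\end{tabular}
\end{center}
\end{table}

\section{Concluding remarks}
The negative results are worst-case statements over a mixing class. They do not say that a particular model, such as a Gaussian process, misbehaves. They also leave untouched a split point that is sought in a fixed compact subinterval of $(x_-,x_+)$ with $t_0$ in its interior, which is consistent under $B1$ and ergodicity alone. The mixing rate is the price of searching the whole sample range or, for Lloyd's algorithm, of allowing every initialization.

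We have studied consistency only, and we make no claim about asymptotic normality on the consistent side of the thresholds. Theorems \ref{second} and \ref{lloyd} assume only logarithmic tail asymptotics and do not cover the critical exponents themselves. It also remains to find the analogue of the second transition in $\R^d$. There, successive groups of outliers can be placed in different directions, and we expect the answer to depend on the dimension.

\begin{thebibliography}{99}

\bibitem[Bagnoli and Bergstrom(2005)]{BB}
M.~Bagnoli and T.~Bergstrom. Log-concave probability and its applications. \emph{Economic Theory}, 26:445--469, 2005.

\bibitem[Bharath(2013)]{B}
K.~Bharath. On a clustering criterion for dependent observations. arXiv:1311.3998, 2013.

\bibitem[Bharath et~al.(2013)]{BPD}
K.~Bharath, V.~Pozdnyakov and D.~K. Dey. Asymptotics of a clustering criterion for smooth distributions. \emph{Electronic Journal of Statistics}, 7:1078--1093, 2013. arXiv:1205.2123.

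\bibitem[Blanchard et~al.(2025)]{BJZ}
M.~Blanchard, A.~Q. Jaffe and N.~Zhivotovskiy. Consistency and inconsistency in $k$-means clustering. arXiv:2507.06226, 2025.

\bibitem[Dombry and Eyi-Minko(2012)]{DE}
C.~Dombry and F.~Eyi-Minko. Strong mixing properties of max-infinitely divisible random fields. \emph{Stochastic Processes and their Applications}, 122:3790--3811, 2012.

\bibitem[Doukhan et~al.(1994)]{DMR}
P.~Doukhan, P.~Massart and E.~Rio. The functional central limit theorem for strongly mixing processes. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 30:63--82, 1994.

\bibitem[Hartigan(1978)]{H}
J.~A. Hartigan. Asymptotic distributions for clustering criteria. \emph{Annals of Statistics}, 6:117--131, 1978.

\bibitem[Ibragimov(1962)]{I}
I.~A. Ibragimov. Some limit theorems for stationary processes. \emph{Theory of Probability and its Applications}, 7:349--382, 1962.

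\bibitem[Kieffer(1983)]{K}
J.~C. Kieffer. Uniqueness of locally optimal quantizer for log-concave density and convex error weighting function. \emph{IEEE Transactions on Information Theory}, 29:42--47, 1983.

\bibitem[Lederman et~al.(2026)]{Led}
R.~R. Lederman, D.~Silva-S\'anchez, Z.~Chen, G.~Mordant, A.~Balanov and T.~Bendory. The catastrophic failure of the $k$-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936, 2026.

\bibitem[Lloyd(1982)]{L}
S.~P. Lloyd. Least squares quantization in PCM. \emph{IEEE Transactions on Information Theory}, 28:129--137, 1982.

\bibitem[Pollard(1981)]{P}
D.~Pollard. Strong consistency of $k$-means clustering. \emph{Annals of Statistics}, 9:135--140, 1981.

\bibitem[Qian et~al.(2020)]{QZC}
W.~Qian, Y.~Zhang and Y.~Chen. Structures of spurious local minima in $k$-means. arXiv:2002.06694, 2020.

\bibitem[Sabin and Gray(1986)]{SG}
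M.~J. Sabin and R.~M. Gray. Global convergence and empirical consistency of the generalized Lloyd algorithm. \emph{IEEE Transactions on Information Theory}, 32:148--155, 1986.

\bibitem[Zeevi and Glynn(2004)]{ZG}
A.~Zeevi and P.~W. Glynn. Estimating tail decay for stationary sequences via extreme values. \emph{Advances in Applied Probability}, 36:198--226, 2004.

\end{thebibliography}
\end{document}
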